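# A finite-sample test for deciding between arbitrary normal regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models fitted to data with error bars are often compared by their values of the Akaike Information Criterion (AIC). Maier turned this comparison into a significance test, and justified it for linear models, in the limit of many data points, under conditions on the mis-specification. All three restrictions are removed here. Each model may be any closed set of mean vectors, so it may be non-linear, singular or non-identifiable. A confidence interval for the difference of the expected Kullback–Leibler discrepancies is constructed, and is shown to have at least its nominal coverage for every sample size and every true mean. It uses the ordinary normal critical value and does not split the data. For well-separated models the resulting test is asymptotically exact and asymptotically most powerful. The penalty in the interval cannot in general be reduced in order of magnitude, and its coefficient, 4, cannot be lowered below $1+\sqrt5$. A version for data without error bars is also given.

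## 1. Introduction

### (a) Background and overview

The AIC (Akaike 1973) estimates how far a fitted model is, on average, from the process that generated the data. The difference between the AICs of two models is random, and one would like to know when it is significant. Maier (2013, Theorem 3.6 and Corollary 3.7) answered this for two *linear* normal regression models with known error variance. He proved that the difference is asymptotically normal as the number $n$ of data points grows, provided that the models are 'asymptotically separately mis-specified' and satisfy a trace condition. The cosmological models that motivated his work are non-linear, and for non-linear models he gave only a sketch based on power series.

Tests of this kind go back to Linhart (1988) and Vuong (1989). Shi (2015a) and Schennach & Wilhelm (2017) obtained uniform asymptotic control of the level, and Liao & Shi (2020) extended it to models of growing dimension. These results are not confined to normal errors, but they are limit theorems, and they rest on smoothness and identification conditions. The tests of Shi (2015b) allow partial identification and are also asymptotic. The split likelihood ratio test of Wasserman et al. (2020) is valid in finite samples, but its basic null hypothesis is that a model is correct.

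For non-linear regression even the centering of the AIC is a difficulty. Hansen & Sokol (2014) showed that Stein's risk estimate, which generalizes the AIC, can be biased downward when the model is not convex. The variance formulas of Bellec & Zhang (2021) need a weakly differentiable fit, whereas a non-convex least-squares fit may jump.

In §2 the number of parameters is replaced by an effective number, computed by refitting the model to perturbed data. The main result is Theorem 3.1, in §3a. It gives a confidence interval and a test that are valid for **every pair of closed models, every $n$ and every true mean**. In §3b it is shown that when the models are well separated, this validity costs no power asymptotically. We know of no earlier test for general non-linear models with both properties. In §3c the penalty is shown to be necessary. In particular, the usual $z$-test can reject a true null hypothesis with probability tending to one, even when a model is smooth and has a single parameter. Data without error bars are treated in §4. The Gaussian inequalities that are used are stated in Appendix A.

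### (b) Regression basics

Choose units in which every error bar has length one. The data vector is
$$y=\mu+\epsilon\in\mathbb R^n,\qquad \epsilon\sim N(0,\Sigma),$$
where $\mu$ is unknown and unrestricted. Unless otherwise stated, $\Sigma=I_n$. Throughout, $\zeta$ is a standard normal vector in $\mathbb R^n$ independent of $y$, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function.

A *model* is a non-empty closed set $M\subset\mathbb R^n$ of candidate means. Its residual sum of squares is
$$\mathrm{RSS}(y)=\min_{x\in M}|y-x|^2,$$
and the maximum likelihood fit $\hat y$ is any Borel choice of minimizer. Since $|\hat y|\le 2|y|+\text{const}$, all expectations below are finite.

Up to an additive constant, the Kullback–Leibler discrepancy of $N(x,I_n)$ from the truth is $|x-\mu|^2/2$. So the discrepancy due to approximation and the expected overall discrepancy are measured respectively by
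$$\lambda:=\mathrm{RSS}(\mu),\qquad R:=E|\hat y-\mu|^2\ \ge\ \lambda .$$
For two models $M_1,M_2$, subscripts indicate the model, and
$$\delta:=R_2-R_1,\qquad \delta_*:=\lambda_2-\lambda_1 .$$
Maier's null hypothesis is $\delta=0$, and Vuong's is $\delta_*=0$. Positive values favor $M_1$. Both quantities lie in the interval $[\lambda_2-R_1,\ R_2-\lambda_1]$.

## 2. An AIC for arbitrary models

### (a) The effective number of parameters

**Definition 2.1.** The *effective number of parameters* of $M$ at $y$ is
$$K(y):=n-\tfrac14\bigl[E_\zeta\,\mathrm{RSS}(y+2\zeta)-\mathrm{RSS}(y)\bigr].$$
Put $\mathrm{AIC}:=\mathrm{RSS}+2K$ and $\Delta:=\mathrm{AIC}_2-\mathrm{AIC}_1$. The *lower* and *upper AIC differences* are $\Delta_\mp:=\Delta\mp2(K_1+K_2)$, that is,
$$\Delta_-=\mathrm{RSS}_2-\mathrm{RSS}_1-4K_1,\qquad \Delta_+=\mathrm{RSS}_2-\mathrm{RSS}_1+4K_2 .$$

For a linear model of dimension $k$, the bracket equals $4(n-k)$. Hence $K\equiv k$, and the usual AIC is recovered. Measuring complexity by refitting to perturbed data is an idea found in Breiman (1992) and Ye (1998), and more recently in Wainwright (2025). Here it is important that the perturbation is larger than the noise.

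As in Hansen & Sokol (2014), we work with the convex function
$$\psi(y):=\max_{x\in M}\bigl(x\cdot y-\tfrac12|x|^2\bigr)=\tfrac12\bigl(|y|^2-\mathrm{RSS}(y)\bigr),$$
which has $\hat y$ as a subgradient at $y$. Its smoothing $\bar\psi(y):=E_\zeta\,\psi(y+2\zeta)$ is also finite and convex. By direct substitution,
$$K=\tfrac12(\bar\psi-\psi).\tag{2.1}$$
Thus $K$ is continuous, and it is non-negative by Jensen's inequality.

### (b) Expected discrepancies

For non-linear models this AIC need not be unbiased. The following inequality takes the place of unbiasedness. It is a relative of the 'offset' bounds for least squares (Liang et al. 2015).

**Lemma 2.2.** *If $\Sigma\preceq I_n$, then*
$$R\le|\mu|^2+2\bar\psi(\mu)-4E\psi(y).\tag{2.2}$$
*In particular, $\lambda\le R\le\lambda+4K(\mu)$.*

*Proof.* By the definition of $\psi$,
$$\psi(y)=\hat y\cdot(\mu+\epsilon)-\tfrac12|\hat y|^2,\qquad \psi(\mu+2\epsilon)\ge\hat y\cdot(\mu+2\epsilon)-\tfrac12|\hat y|^2 .$$
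Therefore
$$2\psi(\mu+2\epsilon)-4\psi(y)\ge|\hat y|^2-2\hat y\cdot\mu=|\hat y-\mu|^2-|\mu|^2 .$$
Now $\zeta$ is distributed as $\epsilon$ plus an independent $N(0,I_n-\Sigma)$ vector. So Jensen's inequality gives $E\psi(\mu+2\epsilon)\le\bar\psi(\mu)$, and (2.2) follows. For the last claim, use $E\psi(y)\ge\psi(\mu)$, the identity $\lambda=|\mu|^2-2\psi(\mu)$, and (2.1). ∎

## 3. Selection with error bars

In this section the interval and the test are constructed. Their length and power are then determined, and finally the size of the penalty is examined.

### (a) A significance test

For $z\ge0$, define
$$L_z(y):=\min_{|v|\le z}\Delta_-(y+v),\qquad U_z(y):=\max_{|v|\le z}\Delta_+(y+v).$$
The radius $z$ will be a one-dimensional normal quantile, such as $1.96$. By contrast, a confidence ball for $\mu$ centered at $y$ has radius about $\sqrt n$.

**Theorem 3.1.** *Let $M_1,M_2\subset\mathbb R^n$ be any non-empty closed sets. For every $\mu\in\mathbb R^n$, every $\Sigma\preceq I_n$ and every $z\ge0$,*
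$$P\bigl(L_z\le\lambda_2-R_1\bigr)\ge\Phi(z),\qquad P\bigl(U_z\ge R_2-\lambda_1\bigr)\ge\Phi(z).$$
*Hence $[L_z,U_z]$ contains both $\delta$ and $\delta_*$ with probability at least $2\Phi(z)-1$.*

*Proof.* Since $\mathrm{RSS}_2-\mathrm{RSS}_1=2\psi_1-2\psi_2$, equation (2.1) gives
$$\Delta_-=4\psi_1-2g,\qquad g:=\bar\psi_1+\psi_2 .\tag{3.1}$$
The function $g$ is convex. Let $a$ be a subgradient of $g$ at $\mu$, and put
$$F(u):=4\psi_1(u)-2g(\mu)-2a\cdot(u-\mu).$$
Then $F$ is convex, and $\Delta_-\le F$ everywhere. By (2.2),
$$EF(y)=4E\psi_1(y)-2\bar\psi_1(\mu)-2\psi_2(\mu)\le|\mu|^2-R_1-2\psi_2(\mu)=\lambda_2-R_1 .$$

Write $\epsilon=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and consider the closed set
$$S:=\{u\in\mathbb R^n: F(\mu+\Sigma^{1/2}u)\le\lambda_2-R_1\}.$$
By Kwapień's inequality (A1), $P(\xi\in S)\ge\frac12$. By the isoperimetric inequality (A2), with probability at least $\Phi(z)$ there is a point $u\in S$ with $|u-\xi|\le z$. On this event, $v:=\Sigma^{1/2}(u-\xi)$ has norm at most $z$, and
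$$L_z(y)\le\Delta_-(y+v)\le F(\mu+\Sigma^{1/2}u)\le\lambda_2-R_1 .$$
This proves the first inequality. Interchanging the models turns $\Delta_-$ into $-\Delta_+$, and gives the second. ∎

**Hypothesis Test.** Let $0<\alpha\le\frac12$ and $\Phi(z)=1-\alpha$. Reject $H_0:\delta\le0$, and decide for $M_1$, if $L_z(y)>0$. When $\Delta_-(y)>0$, the $p$-value is
$$p=1-\Phi\bigl(\operatorname{dist}(y,\{\Delta_-\le0\})\bigr).$$
To test $H_0:\delta=0$, take $\Phi(z)=1-\alpha/2$ and reject if $0\notin[L_z,U_z]$.

By Theorem 3.1 these tests have level at most $\alpha$, and the same is true with $\delta_*$ in place of $\delta$. They remain valid if the error bars are too long or the errors are correlated, as long as $\Sigma\preceq I_n$. If the models are two distinct points and $\Sigma=I_n$, both inequalities in the theorem are equalities. So the radius $z$ cannot be reduced.

*Remark.* Given any collection of candidates, one may take $M_2$ to be one of them and $M_1$ to be the closure of the union of the rest. A candidate with the smallest $\lambda$ is then rejected with probability at most $\alpha$. No separate correction for multiplicity is needed.

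*Remark.* The argument applies to any difference of convex functions $\varphi_1,\varphi_2$ of polynomial growth. With probability at least $\Phi(z)$,
$$\min_{|v|\le z}(2\varphi_1-\bar\varphi_1-\varphi_2)(y+v)\le\varphi_1(\mu)-\varphi_2(\mu).$$
In the proof, (2.2) is replaced by $2E\varphi_1(y)\le\varphi_1(\mu)+\bar\varphi_1(\mu)$, which follows from convexity.

### (b) AIC variability and power

From here on, $\Sigma=I_n$. Let $x_l$ be a point of $M_l$ nearest to $\mu$, and put $d:=x_1-x_2$ and $D:=|d|$. If $x_1,x_2$ were known, one would use a normal interval of half-width $2zD$. The cost of not knowing them is measured by
$$B_l(v):=\psi_l(\mu+v)-\psi_l(\mu)-x_l\cdot v=\max_{x\in M_l}\Bigl\{(x-x_l)\cdot v-\tfrac12\bigl(|\mu-x|^2-\lambda_l\bigr)\Bigr\}.\tag{3.2}$$
Put $w_l(s):=EB_l(s\zeta)$ for $s\ge0$, and write $B=B_1+B_2$ and $w=w_1+w_2$. All these functions are convex, non-negative and zero at the origin, so they are non-decreasing along rays. Note that $w_l(2)=2K_l(\mu)$. For a linear model, $w_l(s)=k_ls^2/2$.

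**Theorem 3.2.** *For any closed models, any $\mu$ and any $z\ge0$, let $W:=w(4z+5)$. Then*
$$E\bigl|L_z-(\delta+2d\cdot\epsilon-2zD)\bigr|\le4W,\qquad E\bigl|U_z-(\delta+2d\cdot\epsilon+2zD)\bigr|\le4W .$$
*Consequently $E(U_z-L_z)\le4zD+8W$. If $D>0$, then*
$$\Phi(z)\le P(L_z\le\delta)\le\Phi(z)+2\sqrt{W/D},$$
*and the same bounds hold for $P(U_z\ge\delta)$.*

*Proof.* We first show that for $r,t\ge0$,
$$E\max_{|v|\le r}B(v+t\zeta)\le w(4r)+\tfrac12w(2t).\tag{3.3}$$
For a unit vector $u$, the conditional mean of $\zeta$ given $u\cdot\zeta>0$ is $\sqrt{2/\pi}\,u$. Since $B\ge0$, Jensen's inequality gives $w(s)\ge\frac12B(s\sqrt{2/\pi}\,u)$. As $2\sqrt{2/\pi}>1$, it follows that $B(v)\le2w(2|v|)$ for every $v$. Combining this with $B(v+t\zeta)\le\frac12B(2v)+\frac12B(2t\zeta)$ yields (3.3).

Let $\bar B_l(v):=EB_l(v+2\zeta)$ and $\bar B:=\bar B_1+\bar B_2$. Then $0\le B_l\le\bar B_l$. By (3.1),
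$$\Delta_-(\mu+v)=\delta_*+2d\cdot v+4B_1(v)-2\bar B_1(v)-2B_2(v).$$
This formula and its counterpart for $\Delta_+$ give
$$\bigl|\Delta_\pm(\mu+v)-\delta_*-2d\cdot v\bigr|\le2\bar B(v).\tag{3.4}$$
The minimum of $2d\cdot(\epsilon+v)$ over $|v|\le z$ is $2d\cdot\epsilon-2zD$. Also, $\epsilon+2\zeta$ is distributed as $\sqrt5\,\zeta$. So by (3.4) and (3.3),
$$E\bigl|L_z-(\delta_*+2d\cdot\epsilon-2zD)\bigr|\le2E\max_{|v|\le z}B(v+\sqrt5\,\zeta)\le2w(4z)+w(2\sqrt5)\le3W .$$
By Lemma 2.2,
$$|\delta-\delta_*|\le2w(2)\le w(4)\le W.\tag{3.5}$$
This proves the bound for $L_z$. The bound for $U_z$ is proved in the same way, and the bound on the length follows.

Finally, $d\cdot\epsilon/D$ is standard normal. So for $t>0$, Markov's inequality gives
$$P(L_z\le\delta)\le\Phi(z+t)+\frac{2W}{Dt}\le\Phi(z)+\frac t2+\frac{2W}{Dt}.$$
Taking the infimum over $t$ gives the upper bound on the probability. The lower bound follows from Theorem 3.1. ∎

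**Definition 3.3.** A sequence of triples $(M_1,M_2,\mu)$, indexed by $n$, is *separated* if $D>0$ and $w(s)/D\to0$ for every fixed $s$.

**Theorem 3.4.** *For a separated sequence and a fixed $z\ge0$, the following hold.*

*(i) The distribution of $(\Delta-\delta)/(2|\hat y_1-\hat y_2|)$ tends to $N(0,1)$. This remains true if $K_1,K_2$ are replaced in $\Delta$ by constants that are $o(D)$.*

*(ii) The probability that $[L_z,U_z]$ contains $\delta$ tends to $2\Phi(z)-1$.*

*(iii) If $\delta/(2D)\to\tau\in[0,\infty)$, then $P(L_z>0)\to\Phi(\tau-z)$. For any tests of level $1-\Phi(z)$ on $\{\mu':\delta(\mu')\le0\}$, the limit superior of the power at $\mu$ is at most $\Phi(\tau-z)$.*

*Proof.* (i) Both $\Delta$ and $\mathrm{RSS}_2-\mathrm{RSS}_1$ lie between $L_0$ and $U_0$. By Theorem 3.2, each equals $\delta+2d\cdot\epsilon+o_P(D)$. The vector $\hat y_l-x_l$ is a subgradient of $B_l$ at $\epsilon$, and $B_l\ge0$, so
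$$|\hat y_l-x_l|\le\max_{|v|\le1}B_l(\epsilon+v).$$
By (3.3), the right side has expectation $o(D)$. Hence $|\hat y_1-\hat y_2|/D\to1$ in probability, and (i) follows.

(ii) The events $\{L_z>\delta\}$ and $\{U_z<\delta\}$ are disjoint. By Theorem 3.2, the probability of each tends to $1-\Phi(z)$.

(iii) The first claim follows from $L_z/(2D)=\tau-z+d\cdot\epsilon/D+o_P(1)$. For the second, fix $t>\tau$ and put $\mu':=\mu-td/D$. Lemma 2.2, applied at $\mu'$, gives $\delta(\mu')\le\Delta_+(\mu')$. By (3.3)–(3.5),
$$\delta(\mu')\le\delta_*-2tD+2w(4t)+w(4)=2D\bigl(\tau-t+o(1)\bigr).$$
So $\mu'$ eventually satisfies the null hypothesis. Since $|\mu-\mu'|=t$, the Neyman–Pearson lemma bounds the power at $\mu$ by $\Phi(t-z)$. Now let $t\downarrow\tau$. ∎

For linear models, separation means that $k_1+k_2=o(D)$. With fixed dimensions this asks only that $D\to\infty$, whereas Maier's hypotheses include that $D^2$ is at least a positive multiple of $n$. For non-linear models, separation can be checked as follows.

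**Theorem 3.5.** *Fix $l\in\{1,2\}$.*

*(i) Suppose that $|\mu-x|^2-\lambda_l\ge c|x-x_l|^2$ on $M_l$, with $c>0$. Let $\kappa:=E\sup_u(u\cdot\zeta)_+^2$, where $u$ ranges over the unit vectors pointing from $x_l$ to other points of $M_l$. Then $w_l(s)\le\kappa s^2/(2c)$. In particular, $w_l(s)\le ks^2/2$ for a convex model of dimension $k$.*

*(ii) Suppose that there are constants $A,p$ such that $n^{-1/2}M_l$ can be covered by at most $(A/u)^p$ balls of radius $u$, for all $n$ and all $0<u\le A$. Suppose also that for each $\eta>0$ there is a $c>0$ such that, for large $n$,*
$$|\mu-x|^2-\lambda_l\ge cn\quad\text{whenever }x\in M_l,\ |x-x_l|\ge\eta\sqrt n .$$
*Then $w_l(s)=o(\sqrt n)$ for every fixed $s$.*

*Proof.* (i) Write $x=x_l+ru$ in (3.2), and use $r\,u\cdot v-cr^2/2\le(u\cdot v)_+^2/(2c)$. For a convex model one may take $c=1$, and $\kappa\le k$.

(ii) Let $Z_\eta$ be the supremum of $\zeta\cdot(x-x_l)$ over $x\in M_l$ with $|x-x_l|\le\eta\sqrt n$. Let $Z$ be the supremum over all of $M_l$. By (3.2),
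$$B_l(s\zeta)\le sZ_\eta+(sZ-cn/2)_+\le sZ_\eta+\frac{s^2Z^2}{2cn}.$$
Dudley's bound (A4) gives $EZ=O(\sqrt n)$, and (A3) gives $\operatorname{Var}Z\le4A^2n$. So the last term has bounded expectation. Applying (A4) to $Z_\eta$, with $\eta<A$, we obtain
$$\limsup_{n\to\infty}\frac{w_l(s)}{\sqrt n}\le C_0\,s\int_0^\eta\sqrt{p\ln(A/u)}\,du .$$
The right side tends to zero with $\eta$. ∎

The covering condition holds for a regression function that is Hölder continuous in a parameter ranging over a compact subset of $\mathbb R^k$, uniformly in the explanatory variable. If both models satisfy (ii), and $D^2$ is at least a positive multiple of $n$, then Theorem 3.4 applies. This is a rigorous non-linear version of Maier's test. It needs no derivatives, and the parameter need not be identifiable.

*Remark.* Maier's limit theorem also permits dimensions too large for separation. That case, too, has a non-linear version. Put $f:=\mathrm{RSS}_2-\mathrm{RSS}_1$ and $h:=\hat y_1-\hat y_2$. Since $\nabla f=2h$ almost everywhere, a standard use of (A3) gives
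$$E\,(f-Ef-2\epsilon\cdot Eh)^2\le4E|h-Eh|^2 .$$
Hence $(f-Ef)/(2|h|)$ tends in distribution to $N(0,1)$ whenever $E|h-Eh|^2=o(|Eh|^2)$. For linear models with projection matrices $P_1,P_2$, one has $f-Ef=\Delta-\delta$. The condition then reads $\operatorname{tr}[(P_1-P_2)^2]=o(D^2)$, which his hypotheses imply.

### (c) The necessity of the penalty

Without separation, counting parameters can fail badly. The next example is a sinusoid of unknown frequency, a standard source of non-regular behavior (Davies 1987).

**Theorem 3.6.** *Let $n=2N$ and $\mu=0$, and let*
$$M_1=\bigl\{\sqrt2\,(\cos j\beta,\sin j\beta)_{j=1}^N:\ 0\le\beta\le2\pi\bigr\},\qquad M_2=\{(\sqrt n,0,\dots,0)\}.$$
*Then $\delta=\delta_*=0$ and $|\hat y_1-\hat y_2|^2=2n+O(\sqrt n)$. As $n\to\infty$:*

*(i) For any constant $a$, the statistic $(\mathrm{RSS}_2-\mathrm{RSS}_1+a)/(2|\hat y_1-\hat y_2|)$ tends to $+\infty$ in probability.*

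*(ii) If $4K_1$ is replaced in $\Delta_-$ by $\gamma K_1$, with $0\le\gamma<1+\sqrt5$, then $P(L_z>0)\to1$ for every fixed $z$.*

*Proof.* Every point of either model has squared norm $n$, so $R_l=\lambda_l=n$. Also $|\hat y_1\cdot\hat y_2|\le\sqrt{2n}$. This gives the first assertions.

The function $H(y):=\max_{x\in M_1}x\cdot y=\psi_1(y)+n/2$ is positively homogeneous and $\sqrt n$-Lipschitz. Put $b:=EH(\zeta)$. The $N$ points of $M_1$ with $\beta=2\pi i/N$, $i=1,\dots,N$, are orthogonal. So $b/\sqrt n$ is at least the expected maximum of $N$ independent standard normal variables, and $b/\sqrt n\to\infty$.

By homogeneity and (2.1), $EK_1(y)=(\sqrt5-1)b/2$. Thus $T:=\mathrm{RSS}_2-\mathrm{RSS}_1-\gamma K_1$ has mean
$$ET=\bigl[2-\tfrac12\gamma(\sqrt5-1)\bigr]\,b .$$
The bracket is positive exactly when $\gamma<1+\sqrt5$. Moreover $T$ is $(4+\gamma)\sqrt n$-Lipschitz, so (A3) gives
$$\min_{|v|\le z}T(y+v)=ET+O_P(\sqrt n).$$
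This proves (ii). The case $\gamma=z=0$ gives (i). ∎

The width of $[L_z,U_z]$ includes a term of order $K_1+K_2$. The theory of linear models suggests that its square root might suffice. For general models this is false, whatever method is used. The proof uses a Gaussian mixture argument of the kind familiar from work on honest confidence sets (Li 1989).

**Theorem 3.7.** *Let $M_1=\{0\}\cup\{x:|x|=2\sqrt n\}$ and $M_2=\{0\}$. Then for all $y$,*
$$|\hat y_1-\hat y_2|\le2\sqrt n,\qquad K_1+K_2\le2n .$$
*For each $0<\alpha<\frac14$ there is a $c>0$ with the following property. For large $n$, any interval that covers $\delta$ with probability at least $1-2\alpha$ for every $\mu$ has expected length at least $cn$ at $\mu=0$.*

*Proof.* The bound on the fits is clear. Since $K_2=0$ and $\psi_1$ is $2\sqrt n$-Lipschitz, (2.1) gives the bound on $K_1+K_2$.

Almost surely, $\hat y_1$ lies on the sphere exactly when $|y|^2>n$. Hence
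$$\bigl|\delta(\mu)+4nP_\mu(|y|^2>n)\bigr|\le4\sqrt n\,|\mu| .$$
If $|\mu|^2/\sqrt n\to a$, the central limit theorem therefore gives $\delta(\mu)/n\to-4\Phi(a/\sqrt2)$. In particular, $\delta(0)/n\to-2$.

Take $a:=1-4\alpha$, and fix $c_1$ with $2<c_1<4\Phi(a/\sqrt2)$. Draw $\mu$ from $N(0,tI_n)$, where $t:=a/\sqrt n$. Then $|\mu|^2/\sqrt n\to a$ in probability. So the interval contains a point below $-c_1n$ with probability at least $1-2\alpha-o(1)$.

The marginal law of $y$ is now $N(0,(1+t)I_n)$. Its Kullback–Leibler divergence from $N(0,I_n)$ is $\frac n2[t-\ln(1+t)]\le a^2/4$. By Pinsker's inequality, the two laws are within $a/\sqrt8$ in total variation.

Thus when $\mu=0$, the interval contains both $\delta(0)$ and a point below $-c_1n$ with probability at least $a-a/\sqrt8-o(1)$. On this event its length is at least $(c_1-2-o(1))n$. ∎

In this example $U_z-L_z\le8n+8z\sqrt n$, so the interval of Theorem 3.1 attains the optimal order.

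## 4. Selection without error bars

Now let $\Sigma=\sigma_0^2I_n$, with $\sigma_0>0$ unknown. If each model includes a free variance, its discrepancy due to approximation is $\frac n2\ln(\sigma_0^2+\lambda_l/n)$ plus a constant. So the hypothesis that $M_2$ approximates the truth at least as well as $M_1$ is still $\delta_*\le0$.

For $\sigma>0$, define
$$\Delta_-^\sigma(u):=\mathrm{RSS}_2(u)-\mathrm{RSS}_1(u)-2\bigl[E_\zeta\,\psi_1(u+2\sigma\zeta)-\psi_1(u)\bigr],\qquad L_z^\sigma(y):=\min_{|v|\le z\sigma}\Delta^\sigma_-(y+v).$$
Fix an orthogonal projection $Q$ of rank $r\ge1$ and a number $0<\beta<1$. Put $\bar\sigma^2:=|Qy|^2/q$, where $P(\chi^2_r\le q)=\beta$.

**Theorem 4.1.** *For any closed models, and for all $\mu$, $\sigma_0$ and $z\ge0$,*
$$P\bigl(L_z^{\bar\sigma}\le\min(\delta,\delta_*)\bigr)\ge\Phi(z)-\beta .$$

*Proof.* Theorem 3.1, applied to $y/\sigma_0$ and the models $M_l/\sigma_0$, gives $P(L_z^{\sigma_0}\le\lambda_2-R_1)\ge\Phi(z)$. The function $s\mapsto E_\zeta\,\psi_1(u+s\zeta)$ is even and convex, and the ball $|v|\le z\sigma$ grows with $\sigma$. So $L_z^\sigma(y)$ is non-increasing in $\sigma$. Finally, $|Qy|^2/\sigma_0^2$ is non-central chi-squared with $r$ degrees of freedom, and is therefore stochastically at least as large as $\chi^2_r$. Hence $P(\bar\sigma<\sigma_0)\le\beta$, and the union bound completes the proof. ∎

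The projection $Q$ should be chosen to remove as much of the signal as possible, for instance by using contrasts between replicates. A poor choice reduces the power but does not affect validity. Here $\delta$ is still the difference of the expected squared errors of the fitted means. The theorem does not concern the expected discrepancy with a fitted variance, which is the target of the AICc.

## 5. Summary and discussion

A significance test has been obtained for the AIC difference between any two closed normal regression models. Its level is guaranteed at every sample size, with no condition on mis-specification. For separated models it agrees asymptotically with the $z$-test, and no valid test has higher limiting power.

The key step is the construction in the proof of Theorem 3.1. The statistic $\Delta_-$ need not be convex, but at every true mean it lies below a convex function whose expectation is at most $\delta$. It is therefore half-median unbiased, in the terminology of Chernozhukov et al. (2013). Isoperimetry converts this into a confidence bound at any level above one half.

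The results have some limitations. The errors must be normal. The theorems refer to global least-squares fits, the exact integral $K$ and the exact extrema over the ball, so numerical error has to be controlled separately. For unseparated linear models with many parameters the test can be very conservative, and an asymptotic test such as that of Liao & Shi (2020) may be more powerful. Finally, Theorems 3.1 and 3.6 place the smallest universally valid coefficient of $K_1$ between $1+\sqrt5\approx3.24$ and $4$. Its exact value is not determined here.

## Appendix A. Gaussian inequalities

Let $\zeta$ be a standard normal vector in $\mathbb R^n$.

**(A1)** If $F:\mathbb R^n\to\mathbb R$ is convex and $E|F(\zeta)|<\infty$, then $P\bigl(F(\zeta)\le EF(\zeta)\bigr)\ge\frac12$ (Kwapień 1994).

**(A2)** If $S$ is closed and $P(\zeta\in S)\ge\frac12$, then $P(\operatorname{dist}(\zeta,S)\le z)\ge\Phi(z)$ for all $z\ge0$ (Borell 1975; Sudakov & Tsirel'son 1978).

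**(A3)** If $F$ is locally Lipschitz and of polynomial growth, then $\operatorname{Var}F(\zeta)\le E|\nabla F(\zeta)|^2$. This is the Gaussian Poincaré inequality (see Boucheron et al. 2013, Chap. 3).

**(A4)** Let $T\subset\mathbb R^n$ contain the origin and lie in the ball of radius $r$ about it. Let $N(u)$ be the least number of balls of radius $u$ that cover $T$. Then
$$E\sup_{x\in T}\zeta\cdot x\le C_0\int_0^r\sqrt{\ln N(u)}\,du,$$
where $C_0$ is an absolute constant (Dudley 1967).
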